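\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmu}{\tilde{\mu}}

\begin{document}
\begin{frontmatter}

\title{Second-Order Performance Bounds of Model Predictive Control for Linear Quadratic Problems with Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the closed-loop cost of model predictive control (MPC) for linear quadratic problems with arbitrary closed convex constraints. The terminal cost is convex. On an invariant terminal set it equals the optimal cost for a stage cost that exceeds the true one by a residual of relative size $\eps$, measured in a Lipschitz sense. Multiplying the control weight by $1+\eps$ is an example. We show that the loss of MPC is of second order in $\eps$, as for a Newton step, with constants that do \emph{not} depend on the system, its dimension, or the constraints. For horizon $\ell$, and states whose optimal trajectory is in the terminal set at stage $\ell$, the worst relative loss over all such problems has the exact order $\min\{\eps,\eps^2\ell\}$. Without a terminal constraint, the exact order is $\min\{\eps,\eps^2\log^2(2\ell)\}$. For $\ell=1$, the classical performance bound improves by the factor $1-(1+2\eps)^{-2}$, which is best possible.
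\end{abstract}

\end{frontmatter}

\section{Introduction}
Model predictive control (MPC) optimizes over $\ell$ stages and represents the remaining ones by a terminal cost $J$, which is infinite outside a terminal set. Under the usual decrease condition on $J$, the closed-loop cost is at most the value of the first optimization problem \citep{mayne2000}. This estimate is of first order in the error of $J$. \citet{bertsekas2022} argues that MPC does much better, because it carries out a step of Newton's method for Bellman's equation.

\citet{li2022} examined this view for linear quadratic regulation (LQR). Without constraints, they bound the loss by the square of the error in the terminal matrix, times a system-dependent constant. With constraints, they point to a Newton step interpretation, but the bounds they prove are of first order. They also propose computing the terminal ingredients with an inflated control weight in order to enlarge the feasible region, an aim shared by \citet{johansson2024} and \citet{mulagaleti2026}.

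In this work, we ask whether the second-order behavior survives constraints, and what the constant really depends on. With constraints, the optimal cost can be nonsmooth and unbounded on its domain, and active sets can change between consecutive plans. Nevertheless, we find that the constant depends only on the horizon, provided that the error of $J$ is measured by the change of stage cost that would make $J$ exact. We also determine this dependence. The worst-case constant \emph{grows} with the horizon, linearly if there is a terminal constraint and as $\log^2\ell$ if there is none.

The connection with Newton's method goes back to work on policy iteration, including \citep{hewer1971,puterman1979,santos2004}. Second-order bounds for unconstrained receding horizon LQR are given in \citep{shi2023}. For one-step lookahead in finite horizon problems, \citet{duan2024} bound the loss by squared Bellman residuals under stability and curvature conditions. The regret analysis of \citet{lin2022} allows constraints, but needs decay bounds for the sensitivity of optimal plans. Relaxed dynamic programming covers general constrained systems, and gives first-order bounds that involve controllability constants \citep{grune2008,kohler2023,moldenhauer2026}. Our bounds need no controllability, constraint qualification, or decay of sensitivity.

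Several of our tools are classical. Viewing a terminal cost as the optimal cost of a modified problem is the idea behind the fake Riccati equation and inverse optimality \citep{bitmead1985,magni1997}. Our dyadic argument is modeled on the proof of the Rademacher--Menshov inequality, and one lower bound uses Fej\'er's polynomials \citep{zygmund2002}. The logarithm has the same origin as that of triangular truncation \citep{kwapien1970}.

Our contributions, for linear systems with convex constraints and convex terminal costs, are the following:
\begin{itemize}
\item[(1)] We prove second-order performance bounds with absolute constants. They hold at states whose optimal trajectory satisfies the terminal constraint, and with an unavoidable additive term at all other feasible states;
\item[(2)] We show that the constant is exact for $\ell=1$, and that the orders are exact for all $\ell$ when the state dimension may grow with $\ell$;
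\item[(3)] We give an implementation whose constant is independent of the horizon, and extend the bounds to small violations of the decrease condition.
\end{itemize}

\section{Performance Bounds for Constrained Problems}\label{sec:main}
\subsection{Preliminaries}
We consider the system
\begin{equation}\label{eq:dyn}
x_{k+1}=Ax_k+Bu_k,\quad x_k\in\Re^n,\ u_k\in\Re^m.
\end{equation}
We write $z=(x,u)$ and $|z|^2=x'Qx+u'Ru$, where $Q\geq0$ and $R>0$, so that $|\cdot|$ is a seminorm. The stage cost is
$$g(z)=|z|^2+\varphi(z),$$
where $\varphi$ is closed and convex, takes values in $[0,\infty]$, and has $\varphi(0)=0$. The main case is $\varphi=\delta_Z$, the function that is $0$ on a closed convex constraint set $Z$ and $\infty$ elsewhere. Soft constraints are also covered.

A \emph{trajectory from} $x$ is a sequence $w=(w_k)$ of state-control pairs that obeys \eqref{eq:dyn} and starts at the state $x$. Its cost is $G(w)=\sum_{k\geq0}g(w_k)$, and the infimum of these costs is $J^*(x)$. The Bellman operator is
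$$(TJ)(x)=\inf_u\{g(x,u)+J(Ax+Bu)\}.$$
Given a closed convex $J:\Re^n\to[0,\infty]$ and $\ell\geq1$, MPC solves
\begin{equation}\label{eq:mpc}
(T^\ell J)(x)=\min\Big\{\sum_{k=0}^{\ell-1}g(x_k,u_k)+J(x_\ell)\Big\}
\end{equation}
subject to \eqref{eq:dyn} and $x_0=x$, and applies the first control. This defines a policy $\tmu$, whose infinite horizon cost is $J_{\tmu}$. The terminal set is $S=\{x\,|\,J(x)<\infty\}$. We will use the following standard fact.

\begin{lem}\label{lma:growth}
Let $f$ be either $G$ or the objective of \eqref{eq:mpc}, regarded as a function of trajectories from $x$, and suppose that $f\not\equiv\infty$. If $f(w)$ and $f(\bar w)$ are finite and $s\in[0,1]$, then
\begin{multline}\label{eq:convex}
f\big((1-s)w+s\bar w\big)\leq(1-s)f(w)+sf(\bar w)\\
-s(1-s)\sum_k|w_k-\bar w_k|^2,
\end{multline}
where the sum is over the stages at which $f$ charges $g$. Moreover, $f$ has a unique minimizer $w^*$, and for all $w$,
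\begin{equation}\label{eq:growth}
f(w)\geq f(w^*)+\sum_k|w_k-w_k^*|^2.
\end{equation}
\end{lem}
\begin{pf}
The quadratic part of $f$ satisfies \eqref{eq:convex} with equality, and the rest is convex. On square summable control sequences, $f$ is lower semicontinuous, coercive and strictly convex, so it has a unique minimizer. For \eqref{eq:growth}, take $\bar w=w^*$ in \eqref{eq:convex}, bound the left side below by $f(w^*)$, divide by $1-s$, and let $s\to1$.
\end{pf}

Fix $x$ with $J^*(x)<\infty$, and let $z_k^*=(x_k^*,u_k^*)$ be the optimal trajectory from $x$. We will compare the \emph{loss} $\Lambda$ with the \emph{value iteration error} $\Gamma$:
$$\Lambda=J_{\tmu}(x)-J^*(x),\qquad \Gamma=(T^\ell J)(x)-J^*(x).$$
If $TJ\leq J$, that is, if $J$ is in the region of decreasing, the known first-order bound is
\begin{equation}\label{eq:classical}
\Lambda\leq\Gamma\leq J(x_\ell^*)-J^*(x_\ell^*);
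\end{equation}
see \citep[Section~3.1]{li2022}. Its right side is finite exactly when $x_\ell^*\in S$.

\subsection{Residual of a Terminal Cost}
For a function $\rho$ of $z$, let $J_\rho$ be the optimal cost of the problem with stage cost $g+\rho$.

\begin{defn}\label{def:res}
Let $\eps\geq0$. A closed convex $J:\Re^n\to[0,\infty]$ belongs to $\mathcal D_\eps$ if there is a \emph{residual} $\rho:\Re^{n+m}\to[0,\infty)$ with
\begin{equation}\label{eq:lip}
\rho(0)=0,\quad\big|\sqrt{\rho(z)}-\sqrt{\rho(w)}\big|\leq\sqrt\eps\,|z-w|
\end{equation}
for all $z,w$, such that for every $x\in S$:
\begin{itemize}
\item[(i)] $(g+\rho)(x,u)+J(Ax+Bu)\leq J(x)$ for some $u$;
\item[(ii)] $J(x)\leq J_\rho(x)$.
\end{itemize}
We say that $J$ has \emph{no terminal constraint} if $S$ is the whole set on which $J^*$ is finite.
\end{defn}

Iterating (i) gives $J\geq J_\rho$, so that $J=J_\rho+\delta_S$. By \eqref{eq:lip}, $\rho(z)\leq\eps|z|^2$. Hence $J^*\leq J_\rho\leq(1+\eps)J^*$, and $J=J_\rho$ everywhere if there is no terminal constraint. By (ii), every trajectory $w$ from $x$ whose state at stage $\ell$ is in $S$ satisfies
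\begin{equation}\label{eq:compare}
(T^\ell J)(x)\leq G(w)+\sum_{k\geq\ell}\rho(w_k).
\end{equation}

The definition covers the Riccati designs.

\begin{prop}\label{prop:riccati}
Let $\varphi=\delta_Z$, let $(A,B)$ be stabilizable and $(A,\sqrt Q)$ detectable, and let $\rho$ be a quadratic form with $0\leq\rho(z)\leq\eps|z|^2$. Let $K$ and $L$ be the optimal cost matrix and gain of the unconstrained problem with stage cost $|z|^2+\rho(z)$. Let $S$ be closed and convex, with $(x,Lx)\in Z$ and $(A+BL)x\in S$ for all $x\in S$. Then $J(x)=x'Kx+\delta_S(x)$ belongs to $\mathcal D_\eps$.
\end{prop}
\begin{pf}
The function $\sqrt\rho$ is a seminorm bounded by $\sqrt\eps|\cdot|$, which gives \eqref{eq:lip}. The control $u=Lx$ gives (i) with equality. Constraints can only increase the optimal cost, which gives (ii).
\end{pf}

Two cases are of particular interest. The design of \citet{li2022} replaces $R$ by $\zeta R$ with $\zeta\geq1$, and has $\eps=\zeta-1$. For the second case, let
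$$F(K)=A'\big(K-KB(B'KB+R)^{-1}B'K\big)A+Q,$$
and let $K^*\geq0$ be the fixed point of $F$. Every $K\geq0$ with $0\leq K-F(K)\leq\eps Q$ arises from $\rho=x'(K-F(K))x$. Since $F(K)\leq K$ implies $K^*\leq F(K)$, for $Q>0$ any $K\geq 0$ with $F(K)\leq K$ is covered by
\begin{equation}\label{eq:epsK}
\eps=\Vert K-K^*\Vert/\lambda_{\min}(Q).
\end{equation}

\subsection{Performance Bound via Plan Revisions}
The proof of \eqref{eq:classical} discards two quantities at each time: the residual at the end of the plan, and the gain from revising the plan. We show that together they account for nearly all of the residual along the closed-loop trajectory.

Let $J\in\mathcal D_\eps$ and $(T^\ell J)(x)<\infty$. Denote the closed-loop trajectory from $x$ by $z_k=(x_k,u_k)$. The \emph{plan} $z^t$ at time $t$ is indexed by absolute time. For $k<t$ we set $z_k^t=z_k$. For $t\leq k<t+\ell$, the pairs $z_k^t$ solve \eqref{eq:mpc} at $x_t$, so $z_t^t=z_t$. Finally, $z^t_{t+\ell}$ consists of the predicted terminal state and a control given by (i). Let
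$$v_t=\sum_{k<t}g(z_k)+(T^\ell J)(x_t).$$
The pairs $z^t_{t+1},\dots,z^t_{t+\ell}$ form a candidate at time $t+1$. By (i), its cost, including the past stages, is at most $v_t-\rho(z^t_{t+\ell})$. Thus MPC remains feasible, and \eqref{eq:growth} gives
\begin{equation}\label{eq:descent}
v_t-v_{t+1}\geq\rho(z^t_{t+\ell})+\sum_{k=t+1}^{t+\ell}|z_k^{t+1}-z_k^t|^2.
\end{equation}
We define
$$E=\Gamma-\Lambda,\quad H=\sum_{k\geq\ell}\rho(z_k),\quad H^*=\sum_{k\geq\ell}\rho(z_k^*).$$
Since $v_0=(T^\ell J)(x)$ and $\lim_t v_t\geq J_{\tmu}(x)$, we have
\begin{equation}\label{eq:total}
0\leq\sum_{t\geq0}(v_t-v_{t+1})\leq E.
\end{equation}

\begin{lem}\label{lma:linear}
We have $H\leq(1+\eps\ell)E$.
\end{lem}
\begin{pf}
A stage $k\geq\ell$ first appears in the plan $z^{k-\ell}$, and is revised $\ell$ times before it is executed. By \eqref{eq:lip},
$$\sqrt{\rho(z_k)}\leq\sqrt{\rho(z_k^{k-\ell})}+\sqrt\eps\sum_{t=k-\ell}^{k-1}|z_k^{t+1}-z_k^t|.$$
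The Cauchy--Schwarz inequality yields
$$\rho(z_k)\leq(1+\eps\ell)\Big(\rho(z_k^{k-\ell})+\sum_{t=k-\ell}^{k-1}|z_k^{t+1}-z_k^t|^2\Big).$$
When we sum over $k\geq\ell$, each term on the right side of \eqref{eq:descent} occurs at most once. The claim follows from \eqref{eq:total}.
\end{pf}

To cover all feasible states, let $\Pi=\max\{0,\Gamma-H^*\}$. Since $(T^\ell J_\rho)(x)\leq J^*(x)+H^*$, we have
$$\Pi\leq(T^\ell J)(x)-(T^\ell J_\rho)(x).$$
So $\Pi$ is at most the price of the terminal constraint in the first optimization problem. We can now state the first bound.

\begin{prop}\label{prop:linear}
Let $J\in\mathcal D_\eps$ and $(T^\ell J)(x)<\infty$. Then $\Gamma\leq\Pi+\eps J^*(x_\ell^*)$, and
\begin{equation}\label{eq:general}
\Lambda\leq\frac{\big(\sqrt{\eps\Gamma}+\sqrt{\Pi+\eps(\ell+1)\Gamma}\big)^2}{1+\eps\ell}.
\end{equation}
If $x_\ell^*\in S$, then $\Pi=0$ and
\begin{equation}\label{eq:linear}
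\Lambda\leq6\ell\eps\,\Gamma\leq6\ell\eps^2J^*(x_\ell^*).
\end{equation}
\end{prop}
\begin{pf}
The first claim follows from $H^*\leq\eps J^*(x^*_\ell)$. By \eqref{eq:growth}, $\sum_k|z_k-z_k^*|^2\leq\Lambda$. Put $c=1+\eps\ell$. Minkowski's inequality, \eqref{eq:lip} and Lemma~\ref{lma:linear} give
$$\sqrt{\Gamma-\Pi}\leq\sqrt{H^*}\leq\sqrt H+\sqrt{\eps\Lambda}\leq\sqrt{cE}+\sqrt{\eps\Lambda}.$$
Since $E+\Lambda=\Gamma$, we also have the identity
$$\big(\sqrt{cE}+\sqrt{\eps\Lambda}\big)^2+\big(\sqrt{c\Lambda}-\sqrt{\eps E}\big)^2=(c+\eps)\Gamma.$$
Hence $(\sqrt{c\Lambda}-\sqrt{\eps E})^2\leq\Pi+\eps(\ell+1)\Gamma$, and $E\leq\Gamma$ gives \eqref{eq:general}. If $x_\ell^*\in S$, then \eqref{eq:compare} with $w=z^*$ shows that $\Pi=0$. It remains to note that $(1+\sqrt{\ell+1})^2\leq6\ell$.
\end{pf}

\begin{rem}
In the setting of Prop.~\ref{prop:riccati} and \eqref{eq:epsK}, we obtain
$$J_{\tmu}(x)-J^*(x)\leq6\ell\,\frac{\Vert K-K^*\Vert^2}{\lambda_{\min}(Q)^2}\,J^*(x_\ell^*)$$
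wherever \eqref{eq:classical} is finite. This is a constrained counterpart of the Newton step bound in \citep{li2022}. Elsewhere, $\Pi$ cannot be dropped. Indeed, for $\eps=0$ and $\ell=1$ we have $J=J^*$ on $S$, and hence $\Lambda=\Gamma=\Pi$.
\end{rem}

\begin{rem}
The proof of \eqref{eq:general} uses linearity and convexity only through \eqref{eq:growth}. Suppose that, for a nonlinear system, the minimizers exist and \eqref{eq:growth} holds with a factor $\kappa>0$ in front of the sum, both for the infinite horizon problem at $x$ and for the problems solved in closed loop. Rescaling $|\cdot|$ shows that \eqref{eq:general} then holds with $\eps/\kappa$ in place of $\eps$.
\end{rem}

\subsection{Performance Bounds via Convex Combinations and Dyadic Splitting}
Sharper bounds follow if \eqref{eq:compare} is applied to trajectories between $z$ and $z^*$. Let $\alpha\geq0$ be defined by $\sinh^2\alpha=\eps$, so that $\alpha\leq\sqrt\eps$.

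\begin{lem}\label{lma:segment}
Suppose that $x_\ell\in S$, $x_\ell^*\in S$, and $H\leq E\cosh^2\phi$ for some $\phi\geq0$. Then $\Lambda\leq\Gamma\tanh^2(\phi+\alpha)$.
\end{lem}
\begin{pf}
Let $D^2=\sum_k|z_k-z_k^*|^2$, $\tau\in(0,1)$ and $s=\tau/(1+\eps)$. As $S$ is convex, \eqref{eq:compare} applies to $w=(1-s)z+sz^*$. Together with \eqref{eq:convex} and \eqref{eq:lip}, it gives
\begin{align*}
E&\leq-s\Lambda-s(1-s)D^2+\big(\sqrt H+s\sqrt\eps D\big)^2\\
&=H-s\Lambda+s\big(2\sqrt{\eps H}D-(1-\tau)D^2\big)\\
&\leq H-s\Lambda+s\eps H/(1-\tau).
\end{align*}
Since $H-E\leq E\sinh^2\phi$, it follows that
$$\Lambda\leq E\Big(\frac{\cosh^2\alpha\,\sinh^2\phi}{\tau}+\frac{\sinh^2\alpha\,\cosh^2\phi}{1-\tau}\Big).$$
The infimum over $\tau$ is $E\sinh^2(\phi+\alpha)$. Substituting $E=\Gamma-\Lambda$ completes the proof.
\end{pf}

\begin{prop}\label{prop:one}
Let $J\in\mathcal D_\eps$, $\ell=1$ and $x_1^*\in S$. Then
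\begin{equation}\label{eq:one}
\Lambda\leq\Big(1-\frac1{(1+2\eps)^2}\Big)\Gamma\leq4\eps^2J^*(x_1^*).
\end{equation}
For every $\eps>0$ the factor multiplying $\Gamma$ is best possible, even for unconstrained problems with $n=2$ and an inflated control weight.
\end{prop}
\begin{pf}
For $\ell=1$ the closed-loop state $x_1$ is in $S$. Lemma~\ref{lma:linear} allows $\phi=\alpha$ in Lemma~\ref{lma:segment}, and $\cosh2\alpha=1+2\eps$. The factor in \eqref{eq:one} is at most $4\eps$, and $\Gamma\leq\eps J^*(x_1^*)$. Sharpness is shown in Example~\ref{eg:one}.
\end{pf}

When there is no terminal constraint, every later plan is a feasible candidate at every earlier time. This prevents successive revisions from pointing in the same direction, and reduces the factor $\ell$ to a squared logarithm.

\begin{prop}\label{prop:log}
Let $J\in\mathcal D_\eps$ have no terminal constraint, and let $\gamma_\ell=3+\frac12\lceil\log_2\ell\rceil$. Then for every $x$ with $J^*(x)<\infty$,
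\begin{equation}\label{eq:log}
\Lambda\leq\Gamma\tanh^2(\gamma_\ell\sqrt\eps)\leq\gamma_\ell^2\eps^2J^*(x_\ell^*).
\end{equation}
\end{prop}
\begin{pf}
For times $a<b$, let $I(a,b)=\{a+\ell,\dots,b+\ell-1\}$ be the stages that enter the horizon between them, and let
$$E(a,b)=v_a-v_b,\qquad H(a,b)=\sum_{k\in I(a,b)}\rho(z_k^b).$$
Since $J=J_\rho$, the inequality
$$J(x)\leq(g+\rho)(x,u)+J(Ax+Bu)$$
holds for all $x$ and $u$. Summing it along $z^b$ over $I(a,b)$ shows that $z^b$, as a candidate at time $a$, has total cost at most $v_b+H(a,b)$. By \eqref{eq:growth},
\begin{equation}\label{eq:back}
\sum_{k<a+\ell}|z_k^b-z_k^a|^2\leq H(a,b)-E(a,b).
\end{equation}

Let $\phi_i=(1+i/2)\sqrt\eps$. We show by induction that
\begin{equation}\label{eq:dyadic}
H(a,b)\leq E(a,b)\cosh^2\phi_i\quad\text{if }b-a=2^i.
\end{equation}
For $i=0$, \eqref{eq:lip} and \eqref{eq:descent} give
\begin{align*}
\rho(z^{a+1}_{a+\ell})&\leq(1+\eps)\big(\rho(z^a_{a+\ell})+|z^{a+1}_{a+\ell}-z^a_{a+\ell}|^2\big)\\
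&\leq E(a,a+1)\cosh^2\sqrt\eps.
\end{align*}
Assume \eqref{eq:dyadic} for $i$, and let $b-a=c-b=2^i$. Write $p=\cosh\phi_i$ and $q=\sqrt\eps\sinh\phi_i$. Applying \eqref{eq:back} and \eqref{eq:dyadic} to the times $b<c$, we get
$$\sum_{k\in I(a,b)}|z_k^c-z_k^b|^2\leq E(b,c)\sinh^2\phi_i.$$
Therefore, by \eqref{eq:lip} and Minkowski's inequality,
\begin{equation}\label{eq:merge}
\Big(\sum_{k\in I(a,b)}\rho(z_k^c)\Big)^{1/2}\leq p\sqrt{E(a,b)}+q\sqrt{E(b,c)}.
\end{equation}
Squaring and adding $H(b,c)\leq p^2E(b,c)$ yields
$$H(a,c)\leq\left\Vert\begin{bmatrix}p&q\\0&p\end{bmatrix}\right\Vert^2E(a,c).$$
The induced $2$-norm of this matrix is $q/2+\sqrt{p^2+q^2/4}$, which is at most
$$\tfrac12\sqrt\eps\,\sinh\phi_i+\sqrt{1+\eps/4}\,\cosh\phi_i\leq\cosh\phi_{i+1}.$$
This proves \eqref{eq:dyadic}.

Now take $i=\lceil\log_2\ell\rceil$. Then $c\geq b+\ell$, so the stages in $I(a,b)$ have been executed by time $c$, and $z_k^c=z_k$ in \eqref{eq:merge}. For $a=0,2^i,2\cdot2^i,\dots$, the sets $I(a,b)$ partition the stages $k\geq\ell$. Minkowski's inequality and \eqref{eq:total} give
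$$\sqrt H\leq(p+q)\sqrt E\leq\sqrt E\cosh(\phi_i+\sqrt\eps).$$
Both $x_\ell$ and $x_\ell^*$ have finite optimal cost, so they lie in $S$. Lemma~\ref{lma:segment} applies, and $\phi_i+\sqrt\eps+\alpha\leq\gamma_\ell\sqrt\eps$. The last inequality in \eqref{eq:log} follows from $\Gamma\leq\eps J^*(x_\ell^*)$.
\end{pf}

\begin{rem}
For quadratic $\rho$ as in Prop.~\ref{prop:riccati}, the function $J_\rho$ is itself in $\mathcal D_\eps$ and has no terminal constraint. Suppose that MPC uses $x'Kx+\delta_S(x)$, and that all its predicted terminal states are interior to $S$. Its plans are then local, and hence global, minimizers for the terminal cost $J_\rho$. Thus \eqref{eq:log} also applies to the usual scheme when its terminal constraint is inactive, whichever other constraints are active.
\end{rem}

\section{Worst-Case Performance and Extensions}
\subsection{Dependence on the Horizon}
Let $W(\eps,\ell)$ be the supremum of the relative loss $\Lambda/J^*(x)$ over all problems of Section~\ref{sec:main} in all dimensions, all $J\in\mathcal D_\eps$, and all $x$ with $0<J^*(x)<\infty$ and $x_\ell^*\in S$. Let $W_0(\eps,\ell)$ be the same supremum over those $J$ with no terminal constraint. Our main result determines both up to absolute constants.

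\begin{thm}\label{thm:main}
For all $\eps>0$ and $\ell\geq1$,
\begin{align*}
\frac1{3600}&\leq\frac{W(\eps,\ell)}{\min\{\eps,\ \eps^2\ell\}}\leq6,\\
\frac1{3600}&\leq\frac{W_0(\eps,\ell)}{\min\{\eps,\ \eps^2\log_2^2(2\ell)\}}\leq9.
\end{align*}
The lower bounds already hold for stable single-input systems with $n\leq6\ell$ and $\varphi=0$, and with terminal ingredients as in Prop.~\ref{prop:riccati}.
\end{thm}
\begin{pf}
The upper bounds follow from $\Lambda\leq\Gamma\leq\eps J^*(x)$, Props.~\ref{prop:linear} and \ref{prop:log}, and $\gamma_\ell\leq3\log_2(2\ell)$. Example~\ref{eg:log} gives the lower bound for $W_0$, and hence for $W$ when $\ell=1$. Example~\ref{eg:linear} gives the lower bound for $W$ when $\ell\geq2$.
\end{pf}

\begin{rem}
For every fixed horizon the loss is of second order, uniformly over problems. If the horizon may vary as well, the first-order bound \eqref{eq:classical} is sharp up to a constant. This is consistent with convergence as $\ell\to\infty$ for a fixed problem, where the factor $J^*(x_\ell^*)$ decays. For large $\eps$ the first-order bound is also sharp up to a constant. The very small losses observed for $\zeta=50$ in \citep{li2022} therefore rely on properties of the systems tested there, and are not explained by our bounds.
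\end{rem}

\subsection{A Design with a Horizon-Independent Constant}
The growth with $\ell$ arises because each stage is revised $\ell$ times. It can be removed by applying several controls of each plan, a device studied for MPC without terminal conditions in \citep{grune2010}.

\begin{prop}\label{prop:block}
Let $J\in\mathcal D_\eps$, let $d$ divide $\ell$, and let the first $d$ controls of each plan be applied before \eqref{eq:mpc} is solved again. Then Props.~\ref{prop:linear} and \ref{prop:log} hold for the resulting loss, with $\ell/d$ in place of $\ell$ in the constants. If $d=\ell$ and $x_\ell^*\in S$, the loss is at most $4\eps^2J^*(x_\ell^*)$.
\end{prop}
\begin{pf}
Regard $d$ consecutive stages as one, and sum $|\cdot|^2$, $\varphi$ and $\rho$ over them. The new squared seminorm is a quadratic form that dominates the control energy, which is all that the proofs require of it. Condition \eqref{eq:lip} is preserved by Minkowski's inequality, and (i) by applying it $d$ times. The quantities $J^*$, $J_\rho$, $\Gamma$ and $\Pi$ are unchanged, and the horizon becomes $\ell/d$. The last claim is Prop.~\ref{prop:one}.
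\end{pf}

By uniqueness of the plans, the same trajectory results from optimizing at every time with horizons that cycle through $\ell,\ell-1,\dots,\ell-d+1$. Feedback at every stage is thus retained.

\subsection{Outside the Region of Decreasing}
Second-order bounds also hold for residuals of either sign. We replace nonnegativity and \eqref{eq:lip} by
\begin{equation}\label{eq:signed}
\rho(0)=0,\quad|\rho(z)-\rho(w)|\leq\eps|z-w|\,(|z|+|w|),
\end{equation}
with $\eps<1$. Every quadratic form with $|\rho(z)|\leq\eps|z|^2$ satisfies \eqref{eq:signed}. Now $TJ\leq J$ may fail, so even finiteness of $J_{\tmu}$ needs proof. The next result is proved in Appendix~\ref{app:signed}.

\begin{prop}\label{prop:signed}
Let $J\geq0$ be closed and convex, and let (i) and (ii) of Definition~\ref{def:res} hold for some $\rho$ satisfying \eqref{eq:signed}.
\begin{itemize}
\item[(a)] If $8\eps\ell\leq1$, then $J_{\tmu}$ is finite wherever $T^\ell J$ is, and $\Lambda\leq21\ell\eps^2J^*(x_\ell^*)$ whenever $x_\ell^*\in S$.
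\item[(b)] Let $j=\lceil\log_2\ell\rceil$. If there is no terminal constraint and $4\eps(j+3)^2\leq1$, then $\Lambda\leq18(j+3)^2\eps^2J^*(x_\ell^*)$ whenever $J^*(x)<\infty$.
\end{itemize}
\end{prop}

The smallness condition in (a) has the correct order; see Example~\ref{eg:unstable}. We do not settle whether the one in (b) does.

\section{Worst-Case Studies}
The examples in this section prove the lower bounds and show the role of the assumptions. All of them have a scalar control and $\varphi=0$.

\subsection{Examples without a Terminal Constraint}
\begin{exmp}[The exact factor for $\ell=1$]\label{eg:one}
Let $a>1$, $0<\lambda<1$ and $\theta>0$, and consider
$$p_{k+1}=ap_k+u_k,\quad \xi_{k+1}=\lambda\xi_k,\quad g=u^2+(\theta p+\xi/\theta)^2,$$
starting from $(p,\xi)=(0,1)$. Let $J$ be the optimal cost for the control weight $\zeta=1+\eps$. The term $\xi^2/\theta^2$ of $g$ cancels in $\Lambda$ and $\Gamma$, so we drop it. Then $J=k_1p^2+2k_2p\xi+k_3\xi^2$, where $k_1>0$ and
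\begin{gather*}
k_1=\theta^2+\frac{a^2\zeta k_1}{\zeta+k_1},\qquad k_2=1+\frac{\lambda a\zeta k_2}{\zeta+k_1},\\
(1-\lambda^2)k_3=-\frac{\lambda^2k_2^2}{\zeta+k_1}.
\end{gather*}
The same formulas with $\zeta=1$ give $J^*$. Let $\theta\to0$ and then $\lambda\to1$. We get $k_1\to\zeta(a^2-1)$ and $k_2\to a/(a-1)$. Since $(TJ)(0,1)=\lambda^2k_3-\lambda^2k_2^2/(1+k_1)$,
\begin{gather*}
(1-\lambda^2)J^*(0,1)\to-\frac1{(a-1)^2},\\
(1-\lambda^2)\Gamma\to\frac{\eps}{\zeta(a-1)^2}.
\end{gather*}
MPC applies $u=-(k_1ap+\lambda k_2\xi)/(1+k_1)$, which places the pole of $p$ at $a/(1+k_1)\leq1/a$. Hence $(1-\lambda^2)J_{\tmu}(0,1)$ tends to the stage cost $\bar u^2+2\bar p$ at the limiting equilibrium with $\xi=1$, namely
$$\bar p=-\frac{\bar u}{a-1},\qquad\bar u=\frac{a}{(a-1)(\zeta(a+1)-1)}.$$
Thus $(1-\lambda^2)\Lambda\to(\bar u-1/(a-1))^2$, and
$$\frac\Lambda\Gamma\to\frac{\eps\zeta(a+1)^2}{(\zeta(a+1)-1)^2}.$$
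As $a\to1$, this tends to $1-(1+2\eps)^{-2}$.
\end{exmp}

\begin{exmp}[The squared logarithm]\label{eg:log}
Let $h_\ell=c$, let $h_k=c/(k-\ell)$ for the other $k\in\{1,\dots,2\ell-1\}$, and let $h_k=0$ otherwise. Put $\sigma=\sum_k|h_k|$, and take the largest $c\leq1/5$ for which $\eps\sigma^2\leq1$. Since $\sigma\geq c(1+2\ln\ell)$,
\begin{equation}\label{eq:sigma}
\sigma\geq\min\{\eps^{-1/2},\ \tfrac15\log_2(2\ell)\}.
\end{equation}
The classical bound $|\sum_{j=1}^N\sin(j\omega)/j|\leq2$, valid for all $N$ and $\omega$, shows that $\hat h(\omega)=\sum_kh_ke^{ik\omega}$ satisfies $|\hat h|\leq c\sqrt{17}<1$. By the Fej\'er--Riesz theorem, there are real $f_1,\dots,f_{2\ell-1}$ with $|\hat h|^2+|\hat f|^2=1$.

The state consists of two shift registers, so $A$ is nilpotent. The first holds the last $2\ell-1$ controls, initially zero. The second is fed with zeros, and outputs $\xi_t=1$ for $0\leq t<4\ell$ and $\xi_t=0$ afterwards. Let $y_t=\sum_kh_ku_{t-k}$, $\tilde y_t=\sum_kf_ku_{t-k}$, and
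$$g=\xi^2+y^2+\tilde y^2+u^2,\qquad\rho=\tfrac\eps2(\xi+y)^2\leq\eps x'Qx.$$
We take $J=J_\rho$. By Parseval's identity, a control sequence has cost $4\ell+2\sum_tu_t^2$. So $J^*(x)=4\ell$ and $\Lambda=2\sum_tu_t^2$.

Fix a time $t$. Let $(w_s)$ consist of the past controls, the planned controls, and the continuation that is optimal for $g+\rho$, and let $y$ be its output. The entries with $s\geq t$ minimize $2\sum_sw_s^2+\frac\eps2\sum_{s\geq t+\ell}(\xi_s+y_s)^2$. Therefore
\begin{equation}\label{eq:stationary}
4w_s=-\eps\sum_{k\geq t+\ell-s}h_k(\xi_{s+k}+y_{s+k}),\quad s\geq t.
\end{equation}
Suppose inductively that the past controls are bounded by $\eps\sigma/3$. The number $M=\sup_s|w_s|$ is finite, and $|y_s|\leq\sigma M$. So \eqref{eq:stationary} gives
$$M\leq\max\{\eps\sigma/3,\ \eps\sigma/4+M/4\}.$$
Hence $M\leq\eps\sigma/3$, which continues the induction and shows that $|y_s|\leq1/3$.

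Now take $s=t<2\ell$ in \eqref{eq:stationary}. The coefficients $h_k$ with $k\geq\ell$ are nonnegative and sum to at least $\sigma/2$, and $\xi_{t+k}=1$ whenever $h_k\neq0$. Thus $|u_t|\geq\eps\sigma/12$ at $2\ell$ times. By \eqref{eq:sigma},
$$\frac\Lambda{J^*(x)}\geq\frac{\eps^2\sigma^2}{144}\geq\frac{\min\{\eps,\ \eps^2\log_2^2(2\ell)\}}{3600}.$$
\end{exmp}

\begin{exmp}[Closeness in value is not enough]
Consider $x_{k+1}=x_k+u_k$ and $g=x^2+2u^2$, for which $J^*(x)=2x^2$ and the optimal next state is $x/2$. For $0<h\leq1/2$, replace $J^*$ on $[1,1+h]$ by its chord, and multiply the result by $1+h^2$. This gives a convex $J$ with
$$(1+h^2)J^*\leq J\leq(1+2h^2)J^*.$$
The control $u=-x/2$ shows that $TJ\leq J$. At $x=2+h/2$, MPC with $\ell=1$ moves to the state $1$, because $4+2h\in\partial J(1)$. The optimal next state is $1+h/4$, so $\Lambda\geq h^2/4$. This is of first order in the error of $J$. Thus \eqref{eq:lip} cannot be replaced by a bound on $J-J^*$ alone.
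\end{exmp}

\subsection{Examples with a Terminal Constraint}
\begin{exmp}[The factor $\ell$]\label{eg:linear}
Let $\ell\geq2$, $\nu=\lfloor\ell/2\rfloor$, $0<\lambda<1$ and $\beta>0$. Define
$$d_k=\begin{cases}-\lambda^\nu\beta,&\ell-\nu\leq k<\ell,\\ \beta,&\ell\leq k<\ell+\nu,\end{cases}$$
and $d_k=0$ otherwise, so that $\sum_kd_k\lambda^k=0$. The state consists of the last $\ell+\nu-1$ controls and a scalar with $\xi_{t+1}=\lambda\xi_t$. Let $y_t=\sum_kd_ku_{t-k}$ and
$$g=\xi^2+y^2+u^2,\qquad\rho=\tfrac\eps2(\xi+y)^2.$$
Let $S$ be the subspace on which the last $\ell-1$ controls vanish.

From a state in $S$, past controls affect $y$ only before stage $\nu$, and future controls affect it only from stage $\ell-\nu\geq\nu$ on. The output of the future controls is also orthogonal to $(\lambda^t)$. Hence $u\equiv0$ is optimal for $g+\rho$, and it leaves $S$ invariant. So $J=J_\rho+\delta_S$ is of the form in Prop.~\ref{prop:riccati}.

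Start with $\xi_0=1$ and zero past controls. The optimal control is zero, $x_\ell^*\in S$, $J^*(x)=1/(1-\lambda^2)$ and $\Lambda\geq\sum_tu_t^2$. At time $t$, the terminal constraint forces all planned controls after $u_t$ to vanish. Minimizing over $u_t$ gives
\begin{equation}\label{eq:recursion}
u_t+\sum_{j\geq0}r_ju_{t-j}=-\frac\eps2\,b\lambda^t,
\end{equation}
where $b=\sum_{k\geq\ell}d_k\lambda^k$ and
$$r_j=\sum_kd_kd_{k+j}+\frac\eps2\sum_{k\geq\ell}d_kd_{k+j}.$$
The controls are square summable because $\Lambda\leq\Gamma<\infty$. Multiply \eqref{eq:recursion} by $\lambda^t$ and sum over $t\geq0$. Since $(\sum_tu_t\lambda^t)^2\leq J^*(x)\Lambda$, we obtain
$$\frac\Lambda{J^*(x)}\geq\frac{\eps^2b^2}{4(1+\sum_jr_j\lambda^j)^2}.$$
As $\lambda\to1$, we have $b\to\nu\beta$ and
$$\sum_jr_j\lambda^j\to\nu\beta^2\big(1+\eps(\nu+1)/4\big).$$
Choose $\beta$ so that this limit is $1$. Using $\nu\geq\ell/3$, we conclude that
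$$W(\eps,\ell)\geq\frac{\eps^2\nu}{16+4\eps(\nu+1)}\geq\frac{\min\{\eps,\ \eps^2\ell\}}{72}.$$
\end{exmp}

\begin{exmp}[Instability for a negative residual]\label{eg:unstable}
Let $4/\ell\leq\eps<1$. In Example~\ref{eg:linear}, remove $\xi$, put $\lambda=1$ in the definition of $d_k$, and take $\rho=-\eps y^2$. Conditions (i), (ii) and \eqref{eq:signed} hold. The closed loop obeys \eqref{eq:recursion} with zero right side, and with $-\eps$ in place of $\eps/2$ in $r_j$. The polynomial $P(s)=1+\sum_jr_js^j$ has $P(0)>0$ and
$$P(1)=1+\nu\beta^2\big(1-\eps(\nu+1)/2\big),$$
which is negative for large $\beta$. A root $s\in(0,1)$ then gives the unbounded closed-loop solution $u_t=s^{-t}$.
\end{exmp}

\section{Conclusion}
We showed that MPC for linear quadratic problems retains its second-order accuracy under arbitrary closed convex constraints, when the error of a convex terminal cost is measured by a Lipschitz residual. At states whose optimal trajectory meets the terminal constraint, the constant depends only on the horizon. Its exact order is $\ell$ with a terminal constraint and $\log^2(2\ell)$ without one, and cycling the horizon makes it absolute. The best numerical constants for $\ell\geq2$, and the growth with $\ell$ in a fixed state dimension, remain open.

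\appendix
\section{Proof of Prop.~\ref{prop:signed}}\label{app:signed}
By \eqref{eq:signed}, $|\rho|\leq\eps g$, so $J_\rho$ and $J^*$ are finite on the same set. Recursive feasibility and the inequalities \eqref{eq:compare}, \eqref{eq:descent} and \eqref{eq:back} do not use the sign of $\rho$; the last of them needs the absence of a terminal constraint. With the notation from the proof of Prop.~\ref{prop:log}, let
\begin{gather*}
\Delta(a,b)=H(a,b)-E(a,b),\\
N(a,b)^2=\sum_{k\in I(a,b)}|z_k^b|^2.
\end{gather*}
We will show that, for arbitrarily large $b$,
\begin{equation}\label{eq:goal}
\Delta(0,b)\leq\eta^2N(0,b)^2,
\end{equation}
with $\eta^2=\frac87\ell\eps^2$ in case (a) and $\eta=2\eps(j+3)$ in case (b). In both cases $\eps\leq1/8$ and $\eta^2\leq1/8$.

We first check that this suffices. Since $J\geq0$, \eqref{eq:goal} implies
$$\sum_{k<\ell}g(z_k^b)+\sum_{k=\ell}^{b+\ell-1}\big((g+\rho)(z_k^b)-\eta^2|z_k^b|^2\big)\leq(T^\ell J)(x).$$
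Each summand is at least $\frac34g(z_k^b)$. Dropping the stages $k>b$ and letting $b\to\infty$ shows that $J_{\tmu}(x)<\infty$ and
$$J_{\tmu}(x)+\sum_{k\geq\ell}\big(\rho(z_k)-\eta^2|z_k|^2\big)\leq(T^\ell J)(x).$$
If $x_\ell^*\in S$, combine this with \eqref{eq:compare} for $w=z^*$. With $Y^2=J^*(x_\ell^*)$, \eqref{eq:signed} and \eqref{eq:growth} give
\begin{align*}
\Lambda&\leq\eps\sqrt\Lambda\,(2Y+\sqrt\Lambda)+\eta^2(Y+\sqrt\Lambda)^2\\
&\leq\Lambda/2+(8\eps^2+2\eta^2)Y^2.
\end{align*}
Thus $\Lambda\leq(16\eps^2+4\eta^2)Y^2$, which yields both stated bounds.

For $q>0$ with $q\eps<1$, completing the square in \eqref{eq:signed} gives
\begin{equation}\label{eq:square}
\rho(z)-\rho(w)-\frac{|z-w|^2}{q}\leq\frac{q\eps^2}{1-q\eps}|z|^2.
\end{equation}

\emph{Case (a).} For $k\in I(0,b)$, the difference $z_k^b-z_k^{k-\ell}$ is a sum of at most $\ell$ revisions. Summing \eqref{eq:descent} over $t<b$ therefore gives
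$$E(0,b)\geq\sum_{k\in I(0,b)}\Big(\rho(z_k^{k-\ell})+\frac1\ell|z_k^b-z_k^{k-\ell}|^2\Big).$$
Now \eqref{eq:square} with $q=\ell$ proves \eqref{eq:goal}.

\emph{Case (b).} Let $\eta_i=2\eps(i+1)$, so that $\eta_i^2\leq\eps$ for $i\leq j$. We claim that $\Delta(a,b)\leq\eta_i^2N(a,b)^2$ if $b-a=2^i$ and $i\leq j$. For $i=0$, this follows from \eqref{eq:descent} and \eqref{eq:square} with $q=1$.

Assume the claim for $i$, and let $b-a=c-b=2^i$. Put $N=N(b,c)$ and $M^2=\sum_{k\in I(a,b)}|z_k^c|^2$. By \eqref{eq:back}, $\sum_{k\in I(a,b)}|z_k^c-z_k^b|^2\leq\eta_i^2N^2$. Hence
\begin{equation}\label{eq:N}
N(a,b)\leq M+\eta_iN,
\end{equation}
and by \eqref{eq:signed},
\begin{align}
\Delta(a,b)&+\sum_{k\in I(a,b)}\big(\rho(z_k^c)-\rho(z_k^b)\big)\nonumber\\
&\leq\eta_i^2(M+\eta_iN)^2+\eps\eta_iN(2M+\eta_iN)\nonumber\\
&\leq(\eta_iM+2\eps N)^2.\label{eq:signedmerge}
\end{align}
Add $\Delta(b,c)\leq\eta_i^2N^2$. Since $N(a,c)^2=M^2+N^2$, we get $\Delta(a,c)\leq(\eta_i+2\eps)^2N(a,c)^2$, which proves the claim.

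Finally, let $t_r=r2^j$ and $b=t_s$. For $0\leq r<s$, put
$$N_r=N(t_r,t_{r+1}),\qquad M_r^2=\sum_{k\in I(t_r,t_{r+1})}|z_k^b|^2,$$
and let $N_s=0$. For $r\leq s-2$, the plans $z^b$ and $z^{t_{r+2}}$ agree on $I(t_r,t_{r+1})$, because those stages have been executed. We apply \eqref{eq:N} and \eqref{eq:signedmerge} to these blocks, and the claim to the last block. This gives $N_r\leq M_r+\eta_jN_{r+1}$ and
$$\Delta(0,b)\leq\sum_{r<s}(\eta_jM_r+2\eps N_{r+1})^2.$$
As $\eta_j\leq1/2$, the first inequality implies $\sum_rN_r^2\leq4\sum_rM_r^2=4N(0,b)^2$. The second then gives $\Delta(0,b)\leq(\eta_j+4\eps)^2N(0,b)^2$, which is \eqref{eq:goal}.

\end{document}
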